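# Sharp Sample Complexity for the Dynamic Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, how much data the dynamic feature-based newsvendor of Xu, Chen and Chen (2023) requires. Let $H=(1-\gamma)^{-1}$ be the effective horizon and $\mathcal P$ the class of conditional demand models. For backlogged inventory with convex costs, a capped version of Contextual Value Iteration (CVI) learns an $\epsilon$-optimal policy from $O(H^2\epsilon^{-2}\log(|\mathcal P|/\delta))$ samples. Estimating the whole optimal value function takes an additional $O(H^3\epsilon^{-2}\log(1/\delta))$ samples. No assumption is made on the feature distribution or on mixing. For arbitrary dynamics, we show that CVI itself is minimax optimal for value estimation. All of these bounds have matching lower bounds. The previously stated $1/n$ rate for value estimation is impossible, but we prove a $1/n$ rate for the policy when demand has a density bounded below.

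## 1. Introduction

Retailers place orders repeatedly, and they usually see information about demand before each order. The classical multi-period newsvendor model accounts for stock carried between periods (Veinott 1965). The feature-based newsvendor accounts for side information (Ban & Rudin 2019).

Xu et al. (2023) combined the two. Their CVI algorithm fits the conditional demand law by maximum likelihood from $n$ samples and runs $K$ steps of value iteration. With $H=(1-\gamma)^{-1}$ and normalized costs, their main theorem states
$$\|V^K-V^*\|_\infty\le 2H\Big(\gamma^K+\frac{H\log(|\mathcal P_{joint}|/\delta)}{n}\Big),\tag{1}$$
where $\mathcal P_{joint}$ is a class of joint feature-demand laws. A square root is lost in passing to their equation (10), and we show that (1) is false. Their argument supports a statistical error of order $H^2\sqrt{\log(|\mathcal P_{joint}|/\delta)/n}$.

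This paper finds the optimal rates. The table gives the number of samples needed for error $\epsilon$, with $L=\log(|\mathcal P|/\delta)$ and state space $\mathcal Y$.

| Model and target | Samples | Source |
|---|---|---|
| General, $V^*$ in sup norm | $O(H^4\epsilon^{-2}\log(\lvert\mathcal P_{joint}\rvert/\delta))$ | Xu et al., corrected |
| General, $V^*$ in sup norm | $\Theta(H^3\epsilon^{-2}(L+\log\lvert\mathcal Y\rvert))$ | Theorems 5.3, 5.4 |
| Inventory, $V^*$ in sup norm | $\Theta(\epsilon^{-2}(H^2L+H^3\log(1/\delta)))$ | Theorems 5.2, 5.4 |
| Inventory, policy or $V^*(0)$ | $\Theta(H^2\epsilon^{-2}L)$ | Theorems 5.2, 5.4 |
| Inventory with density bounded below, policy | $O(H\epsilon^{-1}L)$ | Theorem 5.2(c) |

The inventory results are our main contribution. The model complexity is multiplied by $H^2$, whereas general dynamics force $H^3$. Measured in cost per period, the dynamic problem is therefore learnable at the single-period rate $\sqrt{L/n}$ for every discount factor.

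## 2. Related Works

For tabular Markov decision processes (MDPs), the $H^3$ rate and the total-variance method are due to Azar et al. (2013). Zurek & Chen (2026) give a plug-in analysis that is sharp up to constants. For MDPs with i.i.d. observed contexts, Pla et al. (2026) use variance reduction to learn values and policies from $\widetilde O(H^3\epsilon^{-2})$ samples, for $\epsilon\le1$ and a known conditional kernel. Wang et al. (2024) analyze likelihood-based planning over a model class. Their bounds normalize the total reward and count trajectories, which also corresponds to $H^3$ in our units. Our Theorem 5.3 uses the same kinds of variance and Hellinger tools. It treats unmodified CVI with both distributions unknown, and has no extra logarithm or minimum sample size.

Sharper results are known for inventory without features. Xie et al. (2024) prove horizon-free generalization bounds for base-stock policies from trajectories. For i.i.d. demand over $T$ periods, Qin et al. (2026) and Han et al. (2026) show that policy learning has quadratic dependence on $T$, while valuation can have cubic dependence. Our Theorem 5.4(c) is the discounted form of the rare-demand example of Qin et al. In that i.i.d. setting the myopic newsvendor quantile is optimal.

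With features, the optimal base-stock level depends on the current information (compare Song & Zipkin 1993) and is no longer myopic. Section 6 shows that horizon-free uniform convergence and bounds linear in the average distribution-function error both fail. Ding et al. (2024) study features in a different setting, with online learning and censored demand. To our knowledge, the $H^2$ bounds for the present model are new.

Our proof works with the marginal cost of a unit of stock. This viewpoint appears in the link between monotone control and optimal stopping (Karatzas & Shreve 1984), in single-unit decompositions (Muharremoglu & Tsitsiklis 2008), and in the sampling analyses of Levi et al. (2007) and Han et al. (2026). Our cap is a form of the pessimism principle of offline learning. The new ingredient is a comparison of marginal costs in relative error, in which the probability of stocking a unit cancels the time over which errors about that unit accumulate.

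Section 3 defines the model and Section 4 gives the algorithms. Section 5 states the results, Section 6 works through two examples, and Section 7 concludes. Proofs are in the appendices.

## 3. Problem Setting

In period $t$, the seller sees the inventory $Y_t\in\mathcal Y$ and a feature $X_t$, and chooses a feasible order $A_t$. Demand $D_t$ then arrives, and $Y_{t+1}=g(Y_t,A_t,D_t)$. The pairs $(X_t,D_t)$ are i.i.d., with $X_t\sim\mu$ and $D_t\sim p(\cdot|X_t)$. A policy $A_t=f(Y_t,X_t)$ has cost
$$V_f(y)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(cA_t+q(Y_{t+1})\big)\,\Big|\,Y_0=y\Big],\qquad V^*=\inf_fV_f .$$

The quantities $g$, $q$, $c\ge0$ and $\gamma\in(0,1)$ are known. The feature space and the unknown law $\mu$ are arbitrary. The unknown $p$ belongs to a known finite class $\mathcal P$ of conditional densities with respect to a common measure. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

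## 4. Algorithm

We first recall CVI.

**Algorithm 1: CVI (Xu et al. 2023).** The input is a sample $(x_i,d_i)_{i\le n}$ and a function $V^0$.

1. Choose $\hat p\in\arg\max_{p'\in\mathcal P}\sum_i\log p'(d_i|x_i)$.
2. For $k=0,\dots,K-1$, set
$$V^{k+1}(y)=\frac1n\sum_{i=1}^n\min_a\mathbb E_{D\sim\hat p(\cdot|x_i)}\big[ca+(q+\gamma V^k)(g(y,a,D))\big].$$

The next algorithm is for $g(y,a,d)=y+a-d$ with storage capacity $M$. It never stocks above a high quantile of past demand, and it evaluates the resulting policy on fresh data.

**Algorithm 2: Capped CVI.** The input is two independent samples $(x_i,d_i)_{i\le n}$ and $(x_i',d_i')_{i\le n}$. Put $\eta=18\sqrt{\log(8|\mathcal P|/\delta)/n}$.

1. Run Algorithm 1 on the first sample, with $V^0(y)=-cy$. Let $\hat s(x)$ be the smallest minimizer over $z\in[0,M]$ of
$$G(z,x)=cz+\mathbb E_{D\sim\hat p(\cdot|x)}\big[(q+\gamma V^K)(z-D)\big].$$
2. Set $\bar s=\min\{z\ge0:\#\{i:d_i>z\}\le5\eta n\}$ and $s(x)=\min(\hat s(x),\bar s)$. Output the policy $\hat f(y,x)=(s(x)-y)_+$.
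3. Output the following estimate of $V^*(0)$:
$$\tilde v_0=\frac Hn\sum_{i=1}^n\big[\gamma cd_i'+q(-d_i')+G(s(x_i'),x_i')-G(0,x_i')\big].$$
4. For each $0\le t<n$, take $n_t=\lfloor n/(t+1)\rfloor$ disjoint blocks of length $t+1$ from the second sample. Run $\hat f$ from $y$ on each block, and let $\bar C_t(y)$ be the average cost of the last period. Output $\tilde V(y)=\sum_{t<n}\gamma^t\bar C_t(y)$.

## 5. Analysis

Our main result concerns the following inventory model.

**Assumption 5.1.** We have $\mathcal Y=[-M,M]$, $D\in[0,M]$ and $g(y,a,d)=y+a-d$. An order is feasible when $y_+\le y+a\le M$, so backlog is filled by the next order. The function $q$ is convex, Lipschitz and nonnegative, with $q(0)=0$. We write $\Lambda=c+\mathrm{Lip}(q)$.

This covers the finite *integer model*. If $M$ and $D$ are integers and $q$ is linear between integers, then the optimal and learned base-stock levels are integers.

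**Theorem 5.2.** *Under Assumption 5.1, let $n,K\ge1$ and $\delta\in(0,1)$, and put*
$$\mathcal E=\Lambda M\Big(\frac{5\gamma^K}{1-\gamma^K}+65H\eta\Big).$$
*With probability at least $1-\delta$, the outputs of Algorithm 2 satisfy all of the following.*

*(a) $\|V_{\hat f}-V^*\|_\infty\le\mathcal E$ and $|\tilde v_0-V^*(0)|\le\mathcal E$.*

*(b) $\|\tilde V-V^*\|_\infty\le\mathcal E+6\Lambda M\sqrt{H^3\log(4/\delta)/n}$.*

*(c) Suppose also that, for some $\alpha\in(0,1]$, we have $q'(0+)-q'(0-)\ge\alpha\Lambda$ and $p(\cdot|x)\ge\alpha\,\mathrm{Unif}[0,M]$ as measures for every $x$. Then, for a universal constant $C$,*
$$\|V_{\hat f}-V^*\|_\infty\le \frac{C\Lambda MH}{\alpha^{6}}\Big(\frac{\gamma^K}{K^2}+\frac{\log(8|\mathcal P|/\delta)}n\Big).$$

**Remark.** Appendix A contains the proof. Finiteness and realizability of $\mathcal P$ are used only to obtain the three events in its Step 2. The theorem therefore also holds for any $\hat p$ fitted on separate data, provided $\eta$ is at least $18\sqrt{\log(8/\delta)/n}$ and at least the root mean square Hellinger error of $\hat p$.

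Take $\Lambda M=1$. Part (a) gives error $\epsilon$ with
$$K=\lceil H\log(1+10/\epsilon)\rceil,\qquad n=O\big(H^2\epsilon^{-2}\log(8|\mathcal P|/\delta)\big).$$
For a fixed per-period error $\epsilon/H$, both quantities are bounded independently of $\gamma$. The extra term in (b) is the price of valuing inherited stock, and it does not involve $\mathcal P$. Part (c) gives the policy a bound of the shape (1), with one less factor of $H$ in the statistical term.

We next drop the inventory structure.

**Theorem 5.3.** *Let $\mathcal Y$ and the action set be finite. Let $g$ and $q$ be arbitrary, with one-period costs in $[0,C_{\max}]$. With probability at least $1-\delta$, Algorithm 1 started at $V^0=0$ satisfies*
$$\|V^K-V^*\|_\infty\le C_{\max}H\Big(\gamma^K+15\sqrt{\frac{H\log(6|\mathcal P||\mathcal Y|/\delta)}n}\Big).$$
*If the joint law is instead fitted by maximum likelihood over a finite class $\mathcal P_{joint}$ containing it, the second term in parentheses can be replaced by $\sqrt{2H\log(|\mathcal P_{joint}|/\delta)/n}$.*

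**Theorem 5.4.** *There is a universal $c_0>0$ with the following property. Let $\gamma\in(0,1)$, $n\ge1$, $N\ge2$, $0<\delta\le1/8$ and $L=\log(N/\delta)$. In each case below there is a family of finite instances such that every procedure using $n$ samples has at least the stated error, with probability greater than $\delta$, on some instance.*

*(a) General dynamics with $C_{\max}=1$: error $c_0H\min(1,\sqrt{HL/n})$ for $V^*$ in sup norm. This holds with $(|\mathcal P|,|\mathcal Y|)=(N,2)$ and known $\mu$, and also with $(|\mathcal P|,|\mathcal Y|)=(1,N)$.*

*(b) The integer model with $\Lambda=M=1$ and $|\mathcal P|=N$: error $c_0H\min(1,\sqrt{L/n})$, both for estimating $V^*(0)$ and for the gap $V_f(0)-V^*(0)$ of a learned stationary policy $f$.*

*(c) The integer model with $\Lambda=M=1$ and $|\mathcal P|=2$: error $c_0H\min(1,\sqrt{H\log(1/\delta)/n})$ for estimating $V^*(1)$.*

**Remark.** Appendices B and C contain the proofs. With normalized costs an error of order $H$ is trivial, so Theorems 5.2(a), 5.2(b) and 5.3 are minimax optimal at every sample size. We do not claim optimality for Theorem 5.2(c).

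Taking $N=2$ and $n,K\to\infty$ in Theorem 5.4(a) contradicts (1). The contradiction persists if $\mathcal P_{joint}$ includes all empirical feature marginals, since then $\log|\mathcal P_{joint}|=O(\log n)$.

## 6. Examples

Both examples have $M=1$, $c=0$, $q(y)=|y|$ and $X\sim\mathrm{Bernoulli}(\pi)$.

### 6.1. The Role of the Cap

Let $\pi=1/(2n)$. Suppose $\mathcal P$ contains the true model $D=0$ and the alternative $D=X$. With probability at least $1/2$, no sampled feature equals one, and both models maximize the likelihood.

If the alternative is selected, the uncapped policy buys a unit at the first $X_t=1$ and holds it forever. Its excess cost from empty stock is
$$\sum_{t\ge0}\gamma^t\big(1-(1-\pi)^{t+1}\big)=\frac{H^2}{2n+\gamma H}.$$
This is at least $H/3$ when $H\ge n$. Capped CVI has $\bar s=0$ and is optimal.

### 6.2. Sensitivity Created by Features

Let $D=0$ when $X=0$, and let $D\sim\mathrm{Bernoulli}(1-\theta)$ when $X=1$. Never stocking costs $\pi(1-\theta)$ per period. Stocking when $X=1$ has long-run cost $\theta$ per period, however small $\pi$ is. When $\pi\ll1/n$ this cost cannot be estimated, so horizon-free uniform convergence over base-stock policies fails.

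Now compare $\theta=0$ with $\theta=4\pi$, where $\pi<1/8$. The two models differ by $4\pi^2$, both in total variation and in average conditional distribution-function error. Yet the optimal policy of the first loses at least $3\pi$ per period in the second. No horizon-free bound can be linear in those errors. The Hellinger distance is of order $\pi$, and it is the distance our proof uses.

## 7. Conclusion

We obtained the minimax rates for the dynamic feature-based newsvendor. With arbitrary dynamics, CVI is optimal for value estimation and the model complexity is multiplied by $H^3$. With convex inventory costs, a demand-quantile cap reduces that multiplier to the optimal $H^2$. Positive lead times, binding order capacities and dependent features are left for future work.

## A. Proof of Theorem 5.2

Rescale so that $M=\Lambda=1$. Let $\hat\mu$ be the empirical feature law of the first sample, and put $P=\mu\otimes p$ and $P'=\mu\otimes\hat p$.

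Write $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Total variation is at most $\mathsf h$. For $0\le\varphi\le B$, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_Q\varphi}\le\sqrt{\mathbb E_{Q'}\varphi}+\sqrt B\,\mathsf h$. Hence
$$\mathbb E_Q\varphi\le\mathbb E_{Q'}\varphi+2\mathsf h\sqrt{B\,\mathbb E_{Q'}\varphi}+B\mathsf h^2.\tag{2}$$

### Step 1: Passing to marginal costs

Let $\psi=(1-\gamma)c+q'$, where $q'$ is the right derivative. Then $\psi$ is nondecreasing and right-continuous, $|\psi|\le1$, and $\psi\ge0$ on $[0,1)$.

Let $v$ be a bounded measurable function on $[-1,1)$ that vanishes on $[-1,0)$. Put $\phi_v=\psi+\gamma v$, and for $z\in[0,1)$ define
$$m_v(z,x)=\mathbb E_p[\phi_v(z-D)\mid x],\qquad \mathcal Bv(z)=\mathbb E_\mu[m_v(z,X)_+].$$
Set $\mathcal Bv=0$ on $[-1,0)$. Define $\hat m_v$ using $\hat p$. Define $\mathcal B'$ using $(\mu,\hat p)$, and $\hat{\mathcal B}$ using $(\hat\mu,\hat p)$.

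These operators are monotone $\gamma$-contractions, and their values at $z$ depend only on $v$ restricted to $[-1,z]$. They preserve the class $\mathcal C$ of such functions $v$ that are also nondecreasing and right-continuous.

Say that $V$ *has marginal* $v$ if $V(y)=V(0)-cy+\int_0^yv$. Put $\ell(d)=\gamma cd+q(-d)$. For such a $V$, comparing values at zero and derivatives gives
$$cz+\mathbb E_p[(q+\gamma V)(z-D)\mid x]=\mathbb E_p[\ell(D)\mid x]+\gamma V(0)+\int_0^zm_v(t,x)\,dt.\tag{3}$$
The Bellman objective for ordering from $y$ up to $z$ is (3) minus $cy$. If $z=\max(y,\sigma)$ with $\sigma\in[0,1]$, the integral equals
$$\int_0^1\mathbf 1\{\sigma>t\}\,m_v(t,x)\,dt+\int_0^{y_+}\mathbf 1\{\sigma\le t\}\,m_v(t,x)\,dt.\tag{4}$$

For $v\in\mathcal C$, expression (3) is convex in $z$. Its smallest minimizer $\sigma$ satisfies $\sigma>t$ exactly when $m_v(t,x)<0$, and $\max(y,\sigma)$ is optimal from $y$. So the Bellman update of $V$ has marginal $\mathcal Bv$. The same calculation applies to the fitted model. This has three consequences.

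* The iterate $V^k$ has marginal $v^k\in\mathcal C$, where $v^0=0$ and $v^{k+1}=\hat{\mathcal B}v^k$. From now on write $v=v^K$ and $m=\hat m_v$. Then $\hat s(x)>z$ exactly when $m(z,x)<0$.
* The function $V^*$ has marginal $w\in\mathcal C$, the fixed point of $\mathcal B$. Write $m^*=m_w$.
* The function $V_{\hat f}$ has marginal $u$, the unique bounded function vanishing on $[-1,0)$ that satisfies
$$u(z)=\mathbb E_P[\mathbf 1\{s(X)\le z\}\phi_u(z-D)],\qquad 0\le z<1.\tag{5}$$

Define the optimal, predicted and realized savings from the unit at level $z$ by
$$r^*(z)=\mathbb E_\mu[m^*(z,X)_-],\qquad r(z)=\mathbb E_\mu[m(z,X)_-],\qquad r_s(z)=-\mathbb E_P[\mathbf 1\{s(X)>z\}\phi_u(z-D)].$$
The constant terms in (3) and (4) give
$$V^*(0)=H\Big(\mathbb E\ell(D)-\int_0^1r^*\Big),\qquad V_{\hat f}(0)=H\Big(\mathbb E\ell(D)-\int_0^1r_s\Big).\tag{6}$$
Equation (5) implies $u\le\mathcal Bu$, and iterating gives $u\le w$. Thus, for every $y$,
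$$0\le V_{\hat f}(y)-V^*(y)\le H\int_0^1(r^*-r_s).\tag{7}$$

### Step 2: Controlling the sampling error

Put $\bar F(z)=P(D>z)$. Each of the following events fails with probability at most $\delta/8$.

* **(E1)** $\mathsf h(P,P')\le\eta$.
* **(E2)** For every nonincreasing $\varphi:[0,1]\to[-1,1]$, the means of $x\mapsto(\mathbb E_{\hat p}[\varphi(D)\mid x])_+$ under $\hat\mu$ and $\mu$ differ by at most $\eta$.
* **(E3)** $\sup_z|n^{-1}\#\{i:d_i>z\}-\bar F(z)|\le\eta$.

For (E1) we use the standard likelihood argument. Markov's inequality, applied to the square root of the likelihood ratio, gives for each $p'\in\mathcal P$
$$\Pr\Big(\prod_ip'(d_i|x_i)\ge\prod_ip(d_i|x_i)\Big)\le\exp\Big(-\frac n2\mathsf h^2(\mu\otimes p,\mu\otimes p')\Big).\tag{8}$$
A union bound yields $\mathsf h^2(P,P')\le2\log(8|\mathcal P|/\delta)/n$.

Event (E3) fails with probability at most $2e^{-2n\eta^2}$ (Massart 1990).

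For (E2), fix $p'\in\mathcal P$ in place of $\hat p$. Draw independent uniform signs $\varepsilon_i$ and independent $\tilde D_i\sim p'(\cdot|x_i)$. Symmetrization and contraction each cost a factor of two (Boucheron et al. 2013, Chapter 11). With Jensen's inequality, they bound the expected supremum of the deviation by
$$\frac4n\,\mathbb E\sup_\varphi\Big|\sum_i\varepsilon_i\varphi(\tilde D_i)\Big|.$$
Sort the $\tilde D_i$ and sum by parts. The supremum is at most three times the largest absolute partial sum of the reordered signs. That maximum has mean at most $2\sqrt n$ by Doob's inequality, so the display is at most $24/\sqrt n$.

By McDiarmid's inequality and a union bound over $\mathcal P$, with probability at least $1-\delta/8$ all deviations are at most
$$\frac{24}{\sqrt n}+\sqrt{\frac{\log(8|\mathcal P|/\delta)}{2n}}\le\eta.$$

Fix a first sample satisfying (E1)–(E3). For $v'\in\mathcal C$, the function $d\mapsto\phi_{v'}(z-d)$ is nonincreasing with values in $[-1,1+v'(z)]$. Therefore, pointwise,
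$$|\hat{\mathcal B}v'-\mathcal B'v'|\le\eta(1+v'),\qquad|\hat{\mathcal B}v'-\mathcal Bv'|\le3\eta(1+v').\tag{9}$$
The definition of the cap gives
$$\bar F(z)\ge4\eta\quad(0\le z<\bar s),\qquad\bar F(z)\le6\eta\quad(z\ge\bar s).\tag{10}$$

### Step 3: Bounding the iteration residual

Let $a_k=v^{k+1}-v^k$, so that $a_0\in\mathcal C$. For $k\ge1$ and $z\ge0$,
$$a_k(z)=\mathbb E_{\hat\mu}\,\chi\big(\hat m_{v^{k-1}}(z,X),\ \gamma\mathbb E_{\hat p}[a_{k-1}(z-D)\mid X]\big),\qquad\chi(a,b)=(a+b)_+-a_+ .$$
For $b\ge0$, the function $\chi$ is nondecreasing in both arguments and lies in $[0,b]$. By induction, each $a_k$ is nonnegative and nondecreasing, and $a_k\le\gamma a_{k-1}$. Thus $v=\sum_{k<K}a_k\ge a_K\sum_{j=1}^K\gamma^{-j}$, which gives
$$v\le\hat{\mathcal B}v\le(1+\beta_K)v,\qquad\beta_K=\Big(\sum_{j=1}^K\gamma^{-j}\Big)^{-1}=\frac{\gamma^K}{H(1-\gamma^K)}.\tag{11}$$

Every $v'\in\mathcal C$ satisfies $\mathcal Bv'(z)\le1+(1-\bar F(z))v'(z)$. Applied to $w$, this gives $\bar F(1+w)\le2$. Applied to $v$, together with (9) and (11), it gives $(\bar F-3\eta)(1+v)\le2$. By (10),
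$$\eta(1+w(z))\le\tfrac12,\qquad\eta(1+v(z))\le2\qquad(0\le z<\bar s).\tag{12}$$

### Step 4: Proving that $r^*(z)\le r(z)+41\eta$ for $0\le z<\bar s$

We may assume $r^*(z)>18\eta$. Since $m^*_-\le1$, continuity gives a $\lambda\in(0,1]$ with
$$\mathbb E_\mu\min(\lambda,m^*(z,X)_-)=18\eta.\tag{13}$$
Let $\bar v=w+\lambda(1+w)\mathbf 1_{[0,1)}\in\mathcal C$. We first show that $v\le\bar v$ on $[-1,z]$.

Fix $t\in[0,z]$ and put $W=1+w(t)$. Since $w$ is nondecreasing and $\gamma(1+w)\le2+\phi_w$,
$$m_{\bar v}(t,x)\le m^*(t,x)+\lambda\min\big(W,\,2+m^*(t,x)\big).\tag{14}$$
We claim that, at $(t,x)$,
$$(m_{\bar v})_+\le m^*_++\lambda W-\tfrac W3\min(\lambda,m^*_-).\tag{15}$$
This is immediate if $m^*\ge0$. If $m^*=-a<0$, there are two cases.

* If $W\le3$, then $(m_{\bar v})_+\le(\lambda W-a)_+\le\lambda W-\min(\lambda,a)$.
* If $W>3$, then $(m_{\bar v})_+\le2\lambda\le\lambda W-\lambda W/3$.

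Both cases imply (15).

Since $m^*(t,x)_-\ge m^*(z,x)_-$, averaging (15) and using (13) gives $\mathcal B\bar v(t)\le\bar v(t)-6\eta W$. Since $1+\bar v(t)\le2W$, inequality (9) then gives $\hat{\mathcal B}\bar v(t)\le\bar v(t)$. Induction from $v^0=0$ shows that $v\le\bar v$ on $[-1,z]$.

Now let $S=\{x:m^*(z,x)<-2\lambda\}$. On $S$, inequality (14) gives $m_{\bar v}(z,x)\le m^*(z,x)+2\lambda<0$. Also $w(z)=\mathcal Bw(z)\le(1-\mu(S))(1+w(z))$, so $\mu(S)(1+w(z))\le1$.

The function $\varphi(x,d)=\mathbf 1_S(x)(1+\phi_{\bar v}(z-d))$ lies in $[0,3(1+w(z))]$, and $\mathbb E_P\varphi\le\mu(S)$. By (2) and (12),
$$\mathbb E_{P'}\varphi-\mathbb E_P\varphi\le2\sqrt3\,\eta+\tfrac32\eta\le5\eta.$$
The laws $P$ and $P'$ have the same feature marginal. Hence
$$\begin{aligned}-r(z)&\le\mathbb E_{P'}[\mathbf 1_S\,\phi_v(z-D)]\le\mathbb E_{P'}[\mathbf 1_S\,\phi_{\bar v}(z-D)]\\&\le\mathbb E_\mu[\mathbf 1_S\,(m^*(z,X)+2\lambda)]+5\eta\\&=-r^*(z)+\mathbb E_\mu\min(2\lambda,m^*(z,X)_-)+5\eta\\&\le-r^*(z)+41\eta.\end{aligned}$$

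### Step 5: Proving that $r(z)\le r_s(z)+24\eta+5\beta_K$ for $0\le z<\bar s$

Put $\beta=\beta_K+3\eta$, and now let
$$S=\{x:s(x)>z\},\qquad\pi=\mu(S),\qquad\kappa=\max(\pi,\bar F(z))\ge4\eta.$$
For $0\le t\le z$, the conditions $s(x)\le t$ and $m(t,x)\ge0$ are equivalent. By (E1), (9) and (11),
$$\mathbb E_P[\mathbf 1\{s(X)\le t\}\phi_v(t-D)]\le\mathcal B'v(t)+2\eta(1+v(t))\le v(t)+\beta(1+v(t)).$$
By (5), the difference $\Delta=u-v$ therefore satisfies
$$\Delta(t)\le\beta(1+v(t))+\gamma\mathbb E_P[\mathbf 1\{s(X)\le t,\ D\le t\}\Delta(t-D)].$$
The event in the indicator has probability at most $1-\kappa$. For $0\le t_0\le z$, let $\bar\Delta=\sup_{t\le t_0}\Delta(t)$, which is finite and nonnegative. Then $\bar\Delta\le\beta(1+v(t_0))+(1-\kappa)\bar\Delta$. Consequently
$$\Delta(t)\le\frac\beta\kappa(1+v(t))\qquad(-1\le t\le z).\tag{16}$$

By (9), (11) and (12), we have $v(z)\le\mathcal B'v(z)+2\le(1-\pi)(1+v(z))+2$. Thus $\pi(1+v(z))\le3$.

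The function $\varphi(x,d)=\mathbf 1_S(x)(1+\phi_v(z-d))$ lies in $[0,2(1+v(z))]$, and $\mathbb E_{P'}\varphi=\pi-r(z)\le\pi$. By (2) and (12),
$$\mathbb E_P[\mathbf 1_S\,\phi_v(z-D)]\le-r(z)+2\sqrt6\,\eta+4\eta\le-r(z)+9\eta.\tag{17}$$
Combining (16), (17) and $\gamma(1+v)\le2+\phi_v$ gives
$$\begin{aligned}-r_s(z)&=\mathbb E_P[\mathbf 1_S\,\phi_v(z-D)]+\gamma\mathbb E_P[\mathbf 1_S\,\Delta(z-D)]\\&\le-r(z)+9\eta+\frac\beta\kappa(2\pi+9\eta)\\&\le-r(z)+9\eta+5\beta.\end{aligned}$$
This is the claim. In the last line, the stocking probability $\pi$ cancels the accumulation factor $1/\kappa$.

### Step 6: Obtaining (a) and (b)

For $z\ge\bar s$ we have $r_s(z)=0$. We also have $r^*(z)\le\bar F(z)\le6\eta$, because $\phi_w(z-D)\ge-\mathbf 1\{D>z\}$. With Steps 4 and 5, this gives $r^*-r_s\le65\eta+5\beta_K$ on $[0,1)$. The policy bound follows from (7).

By (3) and (6), the conditional bias of $\tilde v_0$ is $H(\int_0^1r^*-\int_0^{\bar s}r)$. Step 4 and the preceding paragraph bound it above by $41H\eta$. Step 5 and $\int r_s\le\int r^*$ bound it below by $-H(24\eta+5\beta_K)$.

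The summands defining $\tilde v_0$ lie in $[-1,1]$. By Hoeffding's inequality, $\tilde v_0$ is within $H\eta$ of its conditional mean, except with probability $2e^{-n\eta^2/2}\le\delta/4$. This proves (a).

For (b), note that $y\mapsto\max(y,s(x))-d$ and $y\mapsto(s(x)-y)_+$ are 1-Lipschitz. On any block, the period-$t$ cost is therefore a 1-Lipschitz function of the initial stock, with values in $[0,2]$.

For $t<n$, let $e_t=\bar C_t-\mathbb E\bar C_t$ and $Z_t=\|e_t\|_\infty$. Put $\sigma_t=\sqrt{2(t+1)/n}$, which is at least $n_t^{-1/2}$. Bounding each first moment by a standard deviation gives
$$\mathbb EZ_t\le\mathbb E|e_t(0)|+\int_{-1}^1\mathbb E|e_t'(y)|\,dy\le3\sigma_t.$$
Changing one block changes $Z_t$ by at most $2/n_t$. The bounded-differences inequality gives $\mathbb Ee^{\theta(Z_t-\mathbb EZ_t)}\le e^{\theta^2\sigma_t^2/2}$ for all $\theta$. For the omitted periods $t\ge n$, set $Z_t=2$. Both bounds still hold.

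We have $\|\tilde V-V_{\hat f}\|_\infty\le\sum_t\gamma^tZ_t$. By Hölder's inequality, sub-Gaussian parameters add under arbitrary dependence. By Cauchy–Schwarz,
$$\sum_{t\ge0}\gamma^t\sqrt{t+1}\le H^{3/2}.\tag{18}$$
Thus, except with probability $\delta/4$,
$$\|\tilde V-V_{\hat f}\|_\infty\le\sqrt{2H^3/n}\,\big(3+\sqrt{2\log(4/\delta)}\big)\le6\sqrt{H^3\log(4/\delta)/n}.$$
Together with (a), this proves (b). The total failure probability is at most $7\delta/8$.

### Step 7: Obtaining (c)

Put $T=4/\alpha$. If $6\eta T>1$, the claim follows from $\|V_{\hat f}-V^*\|_\infty\le2H$. So assume $6\eta T\le1$.

Since $\mathbb ED\ge\alpha/2$, Wald's identity shows that cumulative demand exceeds one after at most $T$ periods in expectation. Let $e\ge0$ be bounded and vanish on $[-1,0)$, and let $b\ge0$. Iteration gives
$$e(z)\le b+\mathbb Ee(z-D)\ \text{ on }[0,1)\quad\Longrightarrow\quad\|e\|_\infty\le bT.\tag{19}$$

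By (9) and (11), this applies to $v$ with $b=1+3\eta(1+\|v\|_\infty)$. Hence $1+\|v\|_\infty\le2T+2\le3T$. It follows that $|v-\mathcal Bv|\le3T\beta$, and (19) applied to $|v-w|$ gives $\|v-w\|_\infty\le3T^2\beta$. Therefore
$$\sup_z|m(z,x)-m^*(z,x)|\le b(x):=3T^2\beta+6T\,\mathsf h(p(\cdot|x),\hat p(\cdot|x)).$$

Let $s^*(x)$ be the optimal base-stock level from Step 1. For $z<z'$, the jump of $\psi$ at zero gives
$$m^*(z',x)-m^*(z,x)\ge\alpha\,P(z<D\le z'\mid x)\ge\alpha^2(z'-z).$$
Between $\hat s(x)$ and $s^*(x)$, exactly one of $m$ and $m^*$ is negative. On that interval $|m^*|\le b(x)$ and $m^*$ does not change sign, so the interval has length at most $b(x)/\alpha^2$.

By (3), the Bellman objective of $V^*$ at the action $\hat f(y,x)$ exceeds its minimum by at most the integral of $|m^*|$ between $s(x)$ and $s^*(x)$. That range lies in the union of the preceding interval and $[\bar s,s^*(x))$. Also $\alpha(1-\bar s)\le\bar F(\bar s)\le6\eta$. Summing these one-period losses along the trajectory of $\hat f$ gives
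$$\|V_{\hat f}-V^*\|_\infty\le H\Big(\frac{\mathbb E_\mu b(X)^2}{\alpha^2}+\int_{\bar s}^1r^*\Big)\le H\Big(\frac{18T^4\beta^2+72T^2\eta^2}{\alpha^2}+\frac{36\eta^2}\alpha\Big).$$
Finally, the arithmetic–geometric mean inequality in (11) gives $\beta_K^2\le\gamma^K/K^2$. This proves (c). ∎

## B. Proof of Theorem 5.3

Rescale so that $C_{\max}=1$. By contraction, $V^K$ is within $H\gamma^K$ of the optimal value of the fitted model.

### Step 1: Bounding the effect of the likelihood fit

Under any policy, the period-$t$ cost is a $[0,1]$-valued function of $t+1$ feature-demand pairs. Squared Hellinger distance is subadditive over products. By (18), changing the law of a pair from $Q$ to $Q'$ changes every policy value, and hence the optimal value, by at most
$$\sum_t\gamma^t\sqrt{t+1}\;\mathsf h(Q,Q')\le H^{3/2}\mathsf h(Q,Q').$$
With (8) applied to joint densities, this proves the statement about $\mathcal P_{joint}$.

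For Algorithm 1, put $\zeta=\log(6|\mathcal P||\mathcal Y|/\delta)/n$. We may assume $H\zeta\le1$, since otherwise the bound is trivial. Conditionally on the features, (8) holds with $\hat\mu$ in place of $\mu$. So with probability at least $1-\delta/2$, the optimal values under $\hat\mu\otimes\hat p$ and $\hat\mu\otimes p$ differ by at most $\sqrt{2H^3\zeta}$.

### Step 2: Bounding the effect of the empirical features

Let $V^\circ$ be the optimal value under $\hat\mu\otimes p$. Define
$$Q^*(y,x,a)=\mathbb E_p[ca+(q+\gamma V^*)(g(y,a,D))\mid x],\qquad U(y,x)=\min_aQ^*(y,x,a)\in[0,H].$$
The function $U$ does not depend on the data, and $\mathbb E_\mu U(y,X)=V^*(y)$. Put
$$b(y)=\mathbb E_{\hat\mu}U(y,X)-V^*(y),\qquad\sigma^2(y)=\mathrm{Var}_{\hat\mu}U(y,X).$$

We use the empirical Bernstein inequality (Audibert et al. 2009, Theorem 1). For $n$ i.i.d. variables in $[0,H]$ with empirical variance $\sigma^2$, it bounds the error of the sample mean by $\sigma\sqrt{2\tau/n}+3H\tau/n$ with probability at least $1-3e^{-\tau}$. Thus, with probability at least $1-\delta/2$,
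$$|b(y)|\le\sqrt{2\zeta}\,\sigma(y)+3H\zeta\quad\text{for all }y.\tag{20}$$

Run any stationary policy $f$ from any $y$ under $\hat\mu\otimes p$, and set $R=\mathbb E\sum_t\gamma^t|b(Y_t)|$. By telescoping, its cost minus $V^*(y)$ equals
$$\mathbb E\sum_t\gamma^t\big[b(Y_t)+Q^*(Y_t,X_t,A_t)-U(Y_t,X_t)\big].$$
The difference $Q^*-U$ is nonnegative, and it vanishes for a policy greedy for $Q^*$. Hence $\|V^\circ-V^*\|_\infty\le\sup_{f,y}R$.

Since $1=(1-\gamma)H$, convexity gives $(1+\gamma a)^2\le H+\gamma a^2$. Therefore
$$U(Y_t,X_t)^2\le H+\gamma\mathbb E[V^*(Y_{t+1})^2\mid Y_t,X_t].$$
Also $(V^*+b)^2\ge(V^*)^2-2H|b|$. It follows that
$$\sigma^2(Y_t)\le H+\gamma\mathbb E[V^*(Y_{t+1})^2\mid Y_t]-V^*(Y_t)^2+2H|b(Y_t)|.$$
Summing gives $\mathbb E\sum_t\gamma^t\sigma^2(Y_t)\le H^2+2HR$. By (20) and Cauchy–Schwarz,
$$R\le\sqrt{2\zeta H(H^2+2HR)}+3H^2\zeta\le\sqrt{2H^3\zeta}+\frac R2+5H^2\zeta.$$
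Since $H\zeta\le1$, we get $R\le(2\sqrt2+10)\sqrt{H^3\zeta}$. Adding the bound from Step 1 and using $3\sqrt2+10<15$ completes the proof. ∎

## C. Proof of Theorem 5.4

All instances have $c=0$. We use twice that
$$\frac{\delta e^{L/2}}{N-1}=\frac{\sqrt{N\delta}}{N-1}\le\frac12.\tag{21}$$

### Step 1: A testing bound

This is the standard second-moment method for mixtures. Under a law $P_0$, let $\xi_1,\dots,\xi_{N-1}\in\{-1,0,1\}$ be centered and uncorrelated, with $\mathbb E\xi_j^2=\rho$. Set
$$dP_j=(1+\theta\xi_j)\,dP_0,\qquad\theta=\min\big(1,\sqrt{L/(2n\rho)}\big).$$
The likelihood ratio of the uniform mixture of $P_1^n,\dots,P_{N-1}^n$ to $P_0^n$ has variance
$$\frac{(1+\theta^2\rho)^n-1}{N-1}\le\frac{e^{L/2}}{N-1}.$$
Suppose an event had probability at most $\delta$ under $P_0^n$ and at least $1-\delta$ under every other $P_j^n$. Cauchy–Schwarz and (21) would give $9/16\le(1-2\delta)^2\le1/2$, which is false.

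Consequently, if a target under $P_0$ is at distance at least $\Delta$ from its value under each other $P_j$, then no estimator has error below $\Delta/2$ with probability at least $1-\delta$ under all $N$ laws.

### Step 2: Proving (a) and (c)

Take $\rho=1/H$. Consider a state with $q=1$ that moves with probability $\omega$ in each period to an absorbing state with $q=0$. Its value is $J(\omega)=(1-\omega)/(\rho+\gamma\omega)$, which decreases in $\omega$. Moreover,
$$J\Big(\frac\rho2\Big)-J\Big(\frac{\rho(1+\theta)}2\Big)=\frac{\rho\theta/2}{\rho^2(1+\gamma/2)(1+\gamma(1+\theta)/2)}\ge\frac{H\theta}6.\tag{22}$$
In each family below, the best exit probability from a suitable state is $\rho/2$ under $P_0$ and $\rho(1+\theta)/2$ under $P_j$. Step 1 and (22) then give the claims. In the first two families, actions and demands are labels and can be coded as nonnegative integers.

* **Two states.** Under $P_0$, let $X$ be uniform on $\{\pm1\}^{N-1}$. Independently, let $D$ equal each of $\pm1$ with probability $\rho/2$, and zero otherwise. Put $\xi_j=X^jD$, so that all $P_j$ have the same feature marginal. The actions are $\pm1$, and the costly state is left exactly when $D=a$.
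* **One conditional law.** Under $P_0$, let $X=0$ with probability $1-\rho$, and otherwise let $X$ be uniform on $\{\pm1\}^{N-1}$. Put $D=X$ and $\xi_j=X^j$. There are $N-1$ costly states, and state $j$ is left exactly when $D^j=1$.
* **Inherited stock.** Take $N=2$ and the integer model with $q(y)=y_+$, no feature, and $D=\mathbf 1\{\xi_1=1\}$. It is optimal never to stock, so $V^*(1)=J(\Pr(D=1))$.

### Step 3: Proving (b)

Take $q(y)=|y|$. Under $P_0$, let $X$ be uniform on $\{\pm1\}^N$ and let $D$ be an independent fair bit. Put $\xi_j=X^j(2D-1)$, so $\rho=1$. Under $P_j$, the expected cost of the post-order level $z\in\{0,1\}$ given $x$ is $\frac12-\theta x^j(z-\frac12)$.

*Value.* Use the family $P_0,\dots,P_{N-1}$. Under $P_0$ we have $V^*(0)=H/2$. Under $P_j$, consider the base-stock level $(1+x^j)/2$. It costs $(1-\theta)/2$ on average when $Y_t\le0$, and $1/2$ when $Y_t=1$. From empty stock, $\Pr(Y_t\le0)\ge1/2$ for all $t$. Hence $V^*(0)\le H/2-H\theta/4$, and Step 1 applies.

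*Policy.* Use the family $P_1,\dots,P_N$, now with $\theta=\min(1/2,\sqrt{L/(6n)})$. Under $P_j$, substitution into $w=\mathcal Bw$ verifies that on $[0,1)$
$$w=\frac{\theta/2}{1-\gamma(1+\theta)/4}\le\frac{4\theta}5,\qquad m^*(z,x)=-\theta x^j+\frac{\gamma w(1-\theta x^j)}2.$$
At inventory zero, the optimal order is therefore $(1+x^j)/2$, and the other order loses at least $\theta/2$ in the Bellman objective. Under every policy started at zero, $\Pr(Y_t=0)\ge(1-\theta)/2\ge1/4$. Thus
$$V_f(0)-V^*(0)\ge\frac{H\theta}8\,\mu\Big(f(0,X)\ne\frac{1+X^j}2\Big).$$

Distinct coordinates of $X$ disagree with probability $1/2$. So a policy can have gap below $H\theta/32$ under at most one $P_j$. A procedure achieving this gap with probability at least $1-\delta$ on every instance would yield disjoint events $E_j$ with $P_j^n(E_j)\ge1-\delta$.

Some $k\ne1$ then has $P_1^n(E_k)\le\delta/(N-1)$. The $\xi_j$ are independent signs under $P_0$, so
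$$\mathbb E_{P_1}\Big(\frac{dP_k}{dP_1}\Big)^2=\frac{1+\theta^2}{1-\theta^2}\le e^{3\theta^2}.$$
Cauchy–Schwarz and (21) give
$$(1-\delta)^2\le P_k^n(E_k)^2\le\frac{\delta\,e^{3n\theta^2}}{N-1}\le\frac12,$$
which contradicts $\delta\le1/8$. ∎
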